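# Parallel Best Arm Identification for All Fair Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

We study best arm identification by $K$ agents in different environments, when the arms are ranked by a fair welfare function of the agents' mean rewards. Examples are max-min, Nash welfare, lower-tail averages and generalized Gini indices. Collaborative speedups were previously known for averages, through an argument that relies on linearity. We give one algorithm that works for every monotone Schur-concave objective. With $n$ arms, $R$ rounds, instance complexity $H$ and smallest gap $\Delta$, it takes time
$$\tilde O\left(\frac HK\Big(\frac{n}{H\Delta^2}\Big)^{1/R}+\frac1{\Delta^2}\right).$$
We prove that the first term is necessary for every fair objective, and that the second is necessary for the average over the worse-off half of the agents. We also show that neither symmetry nor concavity of the objective, taken alone, guarantees any speedup.

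## 1 Introduction

Collaborative learning (CL) asks how much faster $K$ agents can learn than one, and how often they must communicate to do so. For best arm identification (BAI), this question was studied for identical environments in [HKK+13, TZZ19]. Karpov and Zhang [KZ24] then treated heterogeneous environments, where an arm has a different mean for each agent. They rank the arms by the average of these means, and show that the optimal time with $R$ rounds is about $Hn^{\Theta(1/R)}/K$.

Once agents disagree, the average is only one way to aggregate them. A wireless channel can be best on average and unusable for a third of the devices. For this reason, federated learning often optimizes the worst client or a lower tail of the clients [MSS19, PLMH24]. However, the factor $1/K$ in [KZ24] comes from the cancellation of independent errors in an average. For a nonlinear objective the errors need not cancel, and it is unclear whether collaboration saves any time.

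This paper shows that it does: *every fair objective has the same time-round tradeoff as the average, apart from an additive term equal to the cost of resolving one gap.* We define the model and the objectives below, and then state the results and compare them with earlier work.

**The Collaborative Learning Model.** There are $n\ge2$ arms and $K\ge2$ agents. When agent $k$ pulls arm $i$, it receives an independent reward in $[0,1]$ from an unknown distribution with mean $\mu_{i,k}$. We call $\mu_i=(\mu_{i,1},\dots,\mu_{i,K})$ the *profile* of arm $i$.

Each agent makes at most one pull per time step. Within a round, an agent may adapt to its own observations. Every round, including the last, ends with a communication phase, as in Algorithm 1 of [KZ24]. In this phase the agents share all observations and fix the length of the next round. An $R$-round $T$-time algorithm uses at most $R$ rounds and $T$ time steps, and then outputs an arm.

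**Fair Objectives.** An objective is a known map $W$ from $[0,1]^K$ to a totally ordered set. We call it *fair* if it satisfies three standard axioms of welfare economics.

- *Pareto.* If $x\le y$ coordinatewise, then $W(x)\le W(y)$. The inequality is strict if $x_k<y_k$ for all $k$.
- *Anonymity.* Permuting the coordinates does not change $W$.
- *Pigou–Dalton.* A transfer from a better-off agent to a worse-off agent that does not reverse their order does not decrease $W$.

The last two axioms say that $W$ is Schur-concave, and they hold for every symmetric concave function. Fair objectives include the average, the minimum, leximin, Nash welfare, power means with exponent at most one, lower-tail averages (CVaR), generalized Gini indices, and the worst-case average over an $f$-divergence ball around the uniform weights. We do not assume that $W$ is continuous.

**Instance Complexity.** We assume that a unique arm $i_*$ maximizes $W(\mu_i)$, and write $\mu_*$ for its profile. Let $\|v\|=(\frac1K\sum_kv_k^2)^{1/2}$. The *gap* of an arm is the distance its profile must move to catch up with the best arm:
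$$\Delta_i=\inf\{\|z-\mu_i\|:z\in[0,1]^K,\ W(z)\ge W(\mu_*)\},\qquad H=\sum_{i\ne i_*}\Delta_i^{-2},\qquad \Delta=\min_{i\ne i_*}\Delta_i.$$
These quantities depend only on how $W$ orders the profiles.

In a homogeneous environment, $H$ is the classical complexity of BAI [ABM10] for every fair $W$, so time $H/K$ is a linear speedup. For the average, $\Delta_i$ is at least the gap used in [KZ24], with equality when the uniform raise that closes that gap stays inside $[0,1]^K$.

**Our Results.** Throughout, let
$$\rho=\Big(\frac{n}{H\Delta^2}\Big)^{1/R}.$$
Since $1\le H\Delta^2<n$, we have $1<\rho\le n^{1/R}$. Our main result is an algorithm that needs no knowledge of $H$ or $\Delta$.

**Theorem 1 (Main Theorem).** *There is a universal constant $C$ such that, for every fair $W$ and every $R\ge1$, an $R$-round $T$-time algorithm finds the best arm with probability $0.99$ whenever*
$$T\ge C R\ln^8(nKT)\Big(\frac{H\rho}{K}+\frac1{\Delta^2}\Big).$$
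*The agents do not need to adapt within a round.*

Four impossibility results accompany it. The first shows that $H$ is the right complexity measure, instance by instance. Like the classical instance-wise bounds, it concerns algorithms that choose when to stop. Note that sorting each profile changes no welfare value and no gap.

**Theorem 2.** *Let $W$ be fair. Take any Bernoulli instance with all means in $[1/4,3/4]$, and sort each profile increasingly. Any algorithm that is correct with probability $0.99$ on all instances takes expected time at least $H/(200K(1+\ln K))$ on the sorted instance, with any number of rounds.*

The second shows that the factor $\rho$ is needed for every fair objective.

**Theorem 3.** *Let $W$ be fair, and let the parameters satisfy $H\ge144n$ and $28(R+1)\le H\Delta^2\le n$. Suppose an $R$-round $T$-time algorithm succeeds with probability $0.99$ on all instances with complexity at most $H$ and all gaps at least $\Delta$. Then $T=\Omega(H\rho/(KR^3))$.*

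The third shows that the additive term cannot be removed.

**Theorem 4.** *Let $K$ be even and sufficiently large, let $W$ be the average of the $K/2$ smallest coordinates, and let $0<\Delta\le1/\log_2^2K$. Suppose a $T$-time algorithm, with any number of rounds, succeeds with probability $0.99$ on all instances with complexity at most $\Delta^{-2}+16n$ and all gaps at least $\Delta$. Then $T=\Omega(\Delta^{-2}/\log^2K)$.*

The fourth shows that the speedup is a consequence of fairness.

**Theorem 5.** *For every sufficiently large even $K$ there are objectives $W_1$ and $W_2$ satisfying the Pareto axiom, with $W_1$ concave and $W_2$ anonymous, for which the following holds. For every $n\ge2$ there is a family of instances, all of whose gaps are $\Theta(1/K)$, on which success probability $0.99$ requires time $\Omega(H)$, with any number of rounds.*

We draw three conclusions for $R\le\log n$ and parameters in the range of Theorem 3.

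First, if $H\ge K\Delta^{-2}$, the optimal time is $\tilde\Theta(H\rho/K)$ for every fair objective. In particular, $\log n$ rounds give linear speedup.

Second, for the objective in Theorem 4 the optimal time is $\tilde\Theta(H\rho/K+\Delta^{-2})$ throughout the range. Collaboration is then almost useless when there is one close competitor, and fully effective when there are $K$ of them. This does not happen for the average, which needs no additive term [KZ24]. We do not classify the fair objectives that need it.

Third, for the average, Theorem 3 with $H\Delta^2=28(R+1)$ raises the exponent of $n$ in the lower bound of [KZ24] from $1/(25R)$ to the optimal $1/R$.

### 1.1 Related Work

BAI in the CL model was introduced in [HKK+13] and developed in [TZZ19, KZZ20]. The closest work is [KZ24], from which we take the model and the question of time-round tradeoffs. The paper [RVK22] allows weighted averages, which are still linear. We know of no earlier speedup guarantee in this model for a general class of nonlinear objectives.

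Fair objectives have been studied in regret minimization, including generalized Gini indices [BSWM17] and Nash welfare [HMS21, WX26]. In centralized exploration, [GKK16, WS22] find the group of arms with the best minimum, and [LLSS23] finds the group with the best quantile. The paper [WBH+22] estimates several functionals of a population of arms. These papers treat particular objectives and do not consider the tradeoff between parallel time and rounds.

Our estimator uses multilevel Monte Carlo [Gil08], which was applied to piecewise linear functions of unknown means and to CVaR in [BHR15, GH19]. It also uses the variational formula for tail averages [RU00]. Bartl and Tangpi [BT20] control general risk measures through their tail averages, given noiseless samples. The monotonicity of the projection in Lemma 8 is familiar from weak optimal transport on the line [GRS+18].

Our lower bounds adapt four known techniques: change of measure [KCG16], tracking the first round in which a count exceeds a threshold [GHRZ19, TZZ19], moment matching [LNS99, CL11], and codes with large dual distance [BSHR05]. Dividing the agents into two groups, each missing information that the other holds, follows [KZ24]. Our hard instance is different from theirs.

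## 2 Technical Overview of the Main Result

This section is informal and ignores logarithmic factors.

**The Challenge.** Suppose all gaps equal $\Delta$. In time $H/K$, an agent can afford only $b=1/(K\Delta^2)$ pulls per arm. If the pulls are spread evenly, as in [KZ24], each profile is learned to within distance $\sqrt K\Delta$. This suffices for the average, but it is too coarse by a factor $\sqrt K$ for an objective that depends on which agents are worst off.

**Uneven Sampling.** We let each agent order the arms at random and divide its time in proportion to $1,\frac12,\frac13,\dots$. Each arm is then pulled a few times by many agents and many times by a few agents, while all agents have the same load.

From these samples we estimate the sum of the $a$ smallest means of an arm, for every $a$. The error is $\sqrt{a/b}$, as if we knew who the $a$ worst-off agents were and each had made $b$ pulls. The dependence on $a$ is essential. We obtain it by telescoping over *decreasing upper confidence bounds*. The other $K-a$ agents then contribute nothing at the correct threshold, and can only lower the estimate at other thresholds. There is also a bias of $1/\sqrt T$ per agent, since nobody makes more than $T$ pulls. This bias produces the term $\Delta^{-2}$.

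**From Partial Sums to All Objectives.** A projection argument shows that errors of $\sqrt{a/b}$ in all these sums are dominated by one perturbation of the profile, of norm $1/\sqrt{bK}=\Delta$. Our estimate need not be close to the profile. Nevertheless, every fair objective ranks it between the true profile and a profile at distance $\Delta$ from it.

**Using the Rounds.** The estimates give optimistic scores for the arms. Each round resamples the top $1,2,4,\dots$ arms. One of these sets fits the arms that still compete with the best arm, and their number falls by a factor $\rho$.

## 3 The Algorithm

This section proves Theorem 1. We use the following notation.

- $x^\uparrow$ is the increasing rearrangement of $x\in\mathbb R^K$, $\bar x$ is its average, and $|x|=\sqrt K\|x\|$ is its Euclidean norm.
- $\Lambda_x(a)=\sum_{k\le a}x^\uparrow_k$, for $a=0,\dots,K$, is the generalized Lorenz curve of $x$.
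- $x\preceq y$ means that $\Lambda_x(a)\le\Lambda_y(a)$ for all $a$.
- $L=10\ln(nKT)$ and $B=\lfloor T/(RL^2)\rfloor$. The hypothesis of Theorem 1 gives $B\ge1$.

Besides Hoeffding's inequality, we need one consequence of Bernstein's inequality.

**Lemma 6.** *Let $Z_1,\dots,Z_a$ be independent and centered, with $|Z_k|\le\sigma$ and $\sum_k\mathrm{Var}(Z_k)\le\sigma^2$. For $L\ge1$, $\Pr[|\sum_kZ_k|>2L\sigma]\le2e^{-L}$.*

We first study the order $\preceq$, then build the estimator, and finally give the $R$-round algorithm.

### 3.1 The Lorenz Order and Its Properties

The first part of the next lemma is classical [Sho83, MOA11].

**Lemma 7.** *Let $x\in[0,1]^K$ and $x\preceq y$.*

1. *If $y\in[0,1]^K$, then $W(x)\le W(y)$ for every fair $W$.*
2. *We have $x\preceq\min(y,\mathbf 1)$, where the minimum is coordinatewise.*

*Proof.* For part 1, choose $c\in[0,1]$ so that $y'=\min(y,c\mathbf 1)$ has the same sum as $x$. The curve $\Lambda_{y'}$ first agrees with $\Lambda_y$ and is then linear. Since $\Lambda_x$ is convex, $x\preceq y'$. By the Hardy–Littlewood–Pólya theorem, $y'$ is obtained from $x$ by Pigou–Dalton transfers and permutations. Hence $W(x)\le W(y')\le W(y)$.

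For part 2, let $a'$ be the smaller of $a$ and the number of entries of $y$ below $1$. Then
$$\Lambda_{\min(y,\mathbf 1)}(a)=\Lambda_y(a')+a-a'\ge\Lambda_x(a')+a-a'\ge\Lambda_x(a).\qquad\square$$

The next lemma describes the cheapest way to make one profile dominate another. We will use it in the lower bound as well.

**Lemma 8.** *Let $x\in\mathbb R^K$ and $y\in[0,1]^K$. Let $x+v$ be the Euclidean projection of $x$ onto $\mathcal C=\{z\in\mathbb R^K:y\preceq z\}$.*

1. *We have $v\ge0$. If $x\le\mathbf 1$, then $x+v\le\mathbf 1$.*
2. *If $x$ is nondecreasing, then $v$ is nonincreasing.*
3. *If $\epsilon\ge0$ and $\Lambda_y(a)\le\Lambda_x(a)+\epsilon\sqrt a$ for all $a$, then $|v|\le\epsilon\sqrt{1+\ln K}$.*

*Proof.* Each $\Lambda_z(a)$ is a minimum of linear functions of $z$, so $\mathcal C$ is closed and convex. It is also closed under permuting and increasing coordinates. The projection $z=x+v$ satisfies
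$$\langle v,z'-z\rangle\ge0\qquad\text{for all }z'\in\mathcal C.\tag{1}$$

Increasing one coordinate of $z$ in (1) gives $v\ge0$. If $x\le\mathbf 1$, then $\min(z,\mathbf 1)$ is no farther from $x$ than $z$ is. It lies in $\mathcal C$ by Lemma 7, so it equals $z$. This proves part 1.

Swapping coordinates $k$ and $l$ of $z$ in (1) gives $(v_k-v_l)(z_l-z_k)\ge0$. Thus $v_l>v_k$ implies $z_l\le z_k$, and hence $x_l<x_k$. This proves part 2.

For part 3, we may assume by symmetry that $x$ is nondecreasing. Put $v_{K+1}=0$, so that $v_a-v_{a+1}\ge0$ for all $a$. Taking $z'=y^\uparrow$ in (1) and summing by parts,
$$|v|^2\le\langle v,y^\uparrow-x\rangle=\sum_{a=1}^K(v_a-v_{a+1})\big(\Lambda_y(a)-\Lambda_x(a)\big)\le\epsilon\sum_{a=1}^Kv_a\big(\sqrt a-\sqrt{a-1}\big).$$
Since $\sqrt a-\sqrt{a-1}\le1/\sqrt a$, the Cauchy–Schwarz inequality bounds the right side by $\epsilon|v|\sqrt{1+\ln K}$. $\square$

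### 3.2 An Optimistic Estimate of a Profile

**Sampling.** The procedure $\mathrm{Estimate}(S)$ takes a set $S$ of $m$ arms. Each agent independently puts $S$ in uniformly random order and pulls the arm in position $s$ exactly $\lfloor B/s\rfloor$ times. This takes at most $B(1+\ln m)\le BL$ time steps.

Fix an arm in $S$ with profile $x$. Put $J=\lfloor\log_2B\rfloor$ and $b=B/(2m)$. For $0\le j\le J$, let $I_{k,j}$ indicate that agent $k$ pulls this arm at least $2^j$ times. For fixed $j$ these indicators are independent across agents, with mean $p_j=\min\{1,\lfloor B/2^j\rfloor/m\}$. In particular,
$$p_j=1\quad\text{or}\quad p_j\ge b/2^j.\tag{2}$$

**The Estimate.** Regard $B$ rewards of the arm as drawn in advance for each agent, independently of the random orders. Let $\bar X_{k,j}$ be the average of the first $2^j$ rewards of agent $k$. Define
$$U_{k,-1}=1,\qquad U_{k,j}=\min\Big\{U_{k,j-1},\ \bar X_{k,j}+\sqrt{L/2^{j+1}}\Big\},$$
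and, for $t\in[0,1]$,
$$g_{k,j}(t)=\min(t,U_{k,j-1})-\min(t,U_{k,j})\ge0.$$
Agent $k$ can compute $g_{k,j}$ whenever $I_{k,j}=1$.

For $a\in[K]$, let $h(a)$ be the largest $j\in\{0,\dots,J\}$ with $2^j\le ab$, or $-1$ if there is none. Put $e_a=4L^{5/2}\sqrt{a/b}$ and $\mathcal T=\{0,\frac1B,\frac2B,\dots,1\}$. After communicating, the agents compute
$$Y(a,t)=at-\sum_{j=0}^{h(a)}\sum_{k=1}^K\frac{I_{k,j}}{p_j}\,g_{k,j}(t),\qquad \ell_a=\max_{t\in\mathcal T}Y(a,t)+e_a+\frac aB.$$

Now take the pointwise maximum of the curves $\Lambda_y$ over all $y\in[0,1]^K$ with $\Lambda_y(a)\le\ell_a$ for every $a\in[K]$. The vector $y=0$ qualifies, since $Y(a,0)=0$. The maximum is convex, vanishes at $0$, and has increments in $[0,1]$. It therefore equals $\Lambda_{\hat x}$ for a nondecreasing $\hat x\in[0,1]^K$. The procedure returns $\hat x$ as its estimate for this arm.

The following lemma says that $\hat x$ is optimistic, but no more so than a nearby profile.

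**Lemma 9.** *Let $\lambda=3\sqrt{L/B}$. With probability at least $1-6KB^2e^{-L}$, there is a vector $v\ge0$ such that*
$$x\preceq\hat x\preceq\min(x+\lambda\mathbf 1+v,\mathbf 1)\qquad\text{and}\qquad\|v\|\le15L^3\sqrt{\frac m{KB}}.$$

*Proof.* By Hoeffding's inequality, with probability at least $1-2K(J+1)e^{-L}$ we have $|\bar X_{k,j}-x_k|\le\sqrt{L/2^{j+1}}$ for all $k$ and $j$. Fix rewards with this property. Then
$$x_k\le U_{k,j}\le x_k+\sqrt{2L/2^j}\qquad(-1\le j\le J).\tag{3}$$
It follows that
$$g_{k,j}(t)\le2\sqrt{L/2^j},\qquad\text{and}\qquad g_{k,j}(t)=0\ \text{ if }t\le x_k.\tag{4}$$

For each $a$, fix a set $A$ of $a$ agents with the smallest means. Define $Y_A(a,t)$ like $Y(a,t)$, with the inner sum restricted to $k\in A$. Since $g_{k,j}\ge0$, and by (4),
$$Y(a,t)\le Y_A(a,t),\qquad\text{with equality if }t\le x_a^\uparrow.\tag{5}$$

We next show that $Y_A$ is concentrated. Fix $a$, $t\in\mathcal T$ and $j\le h(a)$, and let $Z_k=(I_{k,j}/p_j-1)g_{k,j}(t)$ for $k\in A$. These variables vanish if $p_j=1$. Otherwise (2), (4) and $2^j\le ab$ give
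$$|Z_k|\le\frac{2\sqrt{L2^j}}b\le2\sqrt{\frac{La}b},\qquad\sum_{k\in A}\mathrm{Var}(Z_k)\le a\cdot\frac{4L}{2^j}\cdot\frac{2^j}b=\frac{4La}b.$$
By Lemma 6, $|\sum_kZ_k|\le4L^{3/2}\sqrt{a/b}$ except with probability $2e^{-L}$. Take a union bound over $a$, $t$ and $j$. Together with the Hoeffding step, the failure probability is at most $2K(B+2)(J+1)e^{-L}\le6KB^2e^{-L}$.

There are at most $J+1\le L$ levels, and $\sum_{j\le h(a)}g_{k,j}(t)=t-\min(t,U_{k,h(a)})$. Hence, for all $a$ and all $t\in\mathcal T$,
$$\Big|Y_A(a,t)-\sum_{k\in A}\min(t,U_{k,h(a)})\Big|\le e_a.\tag{6}$$

To bound $\ell_a$ from below, let $t$ be $x_a^\uparrow$ rounded down to $\mathcal T$. By (3), (5) and (6),
$$Y(a,t)\ge\sum_{k\in A}\min(t,x_k)-e_a\ge\Lambda_x(a)-\frac aB-e_a.$$
Thus $\ell_a\ge\Lambda_x(a)$ for all $a$, and the definition of $\hat x$ gives $x\preceq\hat x$.

To bound $\ell_a$ from above, note that $2^{h(a)+1}>\min(ab,B)$. For every $t\in\mathcal T$, the same three relations give
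$$Y(a,t)\le\sum_{k\in A}U_{k,h(a)}+e_a\le\Lambda_x(a)+2\sqrt{La/b}+2a\sqrt{L/B}+e_a.$$
Therefore
$$\Lambda_{\hat x}(a)\le\ell_a\le\Lambda_{x+\lambda\mathbf 1}(a)+10L^{5/2}\sqrt{a/b}.$$
Apply Lemma 8 to $x+\lambda\mathbf 1$ and $\hat x$. Since $1+\ln K\le L$, we obtain $v\ge0$ with $\hat x\preceq x+\lambda\mathbf 1+v$ and $\|v\|\le10L^3/\sqrt{bK}\le15L^3\sqrt{m/(KB)}$. Part 2 of Lemma 7 completes the proof. $\square$

### 3.3 The $R$-Round Algorithm

> **Algorithm 1: CL-Fair**$(W,R,T)$
>
> 1. Give every arm the score $s_i=W(\mathbf 1)$.
> 2. In each of the $R$ rounds:
>    - Order the arms by decreasing score.
>    - For each $m\in\{\min(2^j,n):0\le j\le\lceil\log_2n\rceil\}$, perform the pulls of $\mathrm{Estimate}$ on the first $m$ arms.
>    - Communicate. For each resulting estimate $\hat x$ of an arm $i$, set $s_i\leftarrow\min\{s_i,W(\hat x)\}$.
> 3. Return an arm with the highest score.

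A round makes at most $L$ calls, each taking at most $BL$ steps. The total time is therefore at most $RBL^2\le T$.

**Putting Things Together (Proof of Theorem 1).** The algorithm produces at most $3nR$ estimates. Each call uses fresh pulls, so Lemma 9 applies conditionally on the earlier rounds. Its conclusion holds for all estimates except with probability $18nRKB^2e^{-L}\le18(nKT)^{-8}<0.01$. Assume that it does.

By Lemma 7, we always have $s_{i_*}\ge W(\mu_*)$. Call an arm $i\ne i_*$ *alive* if $s_i\ge W(\mu_*)$. Scores never increase, so an arm that stops being alive never becomes alive again. Let $c_r$ be the number of alive arms after round $r$, with $c_0=n-1$. It suffices to show that $c_R=0$.

For a large enough constant $C$, the hypothesis on $T$ gives
$$B\ge3600L^6\big(H\rho/K+\Delta^{-2}\big).\tag{7}$$
In particular, $\lambda\le\Delta/2$.

Suppose $c_{r-1}\ge1$. At the start of round $r$, the alive arms and $i_*$ occupy the first $c_{r-1}+1$ positions. Some call of size $m\le2(c_{r-1}+1)\le4c_{r-1}$ therefore includes all of them.

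Let $i$ be alive after round $r$, and let $\hat x$ be its estimate in that call. By Lemmas 7 and 9, the profile $z=\min(\mu_i+\lambda\mathbf 1+v,\mathbf 1)$ satisfies $W(z)\ge W(\hat x)\ge W(\mu_*)$. Hence $\Delta_i\le\lambda+\|v\|$, and so $\Delta_i\le2\|v\|$. By (7),
$$\Delta_i^2\le\frac{900L^6m}{KB}\le\frac{c_{r-1}}{H\rho}.\tag{8}$$
Summing $\Delta_i^{-2}$ over the arms alive after round $r$ gives $H\ge c_rH\rho/c_{r-1}$. Thus $c_r\le c_{r-1}/\rho$.

Consequently $c_{R-1}<n/\rho^{R-1}$. By (8), an arm alive after round $R$ would have $\Delta_i^2<n/(H\rho^R)=\Delta^2$, which is impossible. $\square$

**Remark 10.** The term $\Delta^{-2}$ serves only to ensure that raising all means of a suboptimal arm by $\lambda$ (capped at $1$) preserves half of its gap. It can be replaced by $\lambda_0^{-2}$ for any $\lambda_0\in(0,1]$ such that all raises up to $\lambda_0$ have this property. For example, let $W$ be the minimum, and suppose each suboptimal arm has exactly one agent below $W(\mu_*)$. Then $\lambda_0=\sqrt K\Delta/2$ works, and the additive term is absorbed by $H/K$.

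## 4 The Impossibility Results

This section proves Theorems 2–5. All rewards are Bernoulli. We use the bound
$$\mathrm{KL}\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(q)\big)\le\chi^2\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(q)\big)=\frac{(p-q)^2}{q(1-q)}.\tag{9}$$

### 4.1 A Lower Bound for Every Instance

By Lemma 8, the cheapest improvement of an arm gives the most to its worst-off agents. In a sorted instance these are the same agents for all arms, so their work adds up.

*Proof of Theorem 2.* We may assume that the expected time is finite. Let $N_{i,k}$ be the expected number of pulls of arm $i$ by agent $k$ on the sorted instance. Fix $i\ne i_*$ and $r>\Delta_i$. Choose $y\in[0,1]^K$ with $\|y-\mu_i\|<r$ and $W(y)\ge W(\mu_*)$.

We may assume that $W(y)>W(\mu_*)$. If $y=\mathbf 1$, this is the Pareto axiom. Otherwise replace $y$ by $(1-\eta)y+\eta\mathbf 1$ for a small $\eta>0$. This vector is strictly larger in every coordinate than $(1-\eta)y+\eta\bar y\mathbf 1$, which dominates $y$ in the order $\preceq$.

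Let $z=\mu_i+v$ be the projection of $\mu_i$ given by Lemma 8. Then $z\in[0,1]^K$, $W(z)>W(\mu_*)$ and $\|v\|\le r$. Since $v$ is nonnegative and nonincreasing,
$$v_k^2\le Kr^2/k.\tag{10}$$
Replacing $\mu_i$ by $z$ gives an alternative instance whose unique best arm is $i$.

We claim that $D=\sum_kN_{i,k}v_k^2\ge1/200$. Let $A=\{k:z_k>7/8\}$, so that $v_k\ge1/8$ on $A$. Abort the execution just before any agent in $A$ pulls arm $i$, and consider the event that $i_*$ is returned without an abort. Its probability is at least $0.99-64D$ on the sorted instance, and at most $0.01$ on the alternative.

For $k\notin A$ we have $z_k(1-z_k)\ge7/64$. By (9) and the chain rule for stopped bandit experiments [KCG16], the divergence between the two aborted executions is at most $10D$. Pinsker's inequality gives $0.98-64D\le\sqrt{5D}$, which proves the claim.

Combining the claim with (10) and letting $r$ decrease to $\Delta_i$, we get $\sum_kN_{i,k}/k\ge1/(200K\Delta_i^2)$. Now sum over $i\ne i_*$. For each $k$, the sum $\sum_iN_{i,k}$ is at most the expected time, and $\sum_k1/k\le1+\ln K$. $\square$

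### 4.2 A Round Lower Bound for Every Fair Objective

We now prove Theorem 3. One input distribution is hard for all fair objectives.

**The Hard Input Distribution.** Divide the agents into two groups, each of size at least $K/3$. For $\ell=0,\dots,R$, put
$$\delta_\ell=3\sqrt{\frac n{H\rho^\ell}},\qquad n_\ell=\Big\lfloor\frac n{4(R+1)\rho^\ell}\Big\rfloor,\qquad m_\ell=\frac1{8\delta_\ell^2}.$$
The assumptions give $3\Delta\le\delta_\ell\le1/4$ and $n_R\ge7$.

An arm of *type* $(g,\ell)$ has mean $1/2-\delta_\ell$ for the agents in group $g\in\{1,2\}$, and mean $1/2$ for the others. The input has $n_\ell$ arms of each type $(g,\ell)$, which is at most $n/2$ arms in total. It also has one *special* arm with profile $\frac12\mathbf 1$. The remaining arms have profile $0$, and all arms are placed in uniformly random order.

Every profile satisfies $z\preceq\bar z\mathbf 1$. By Lemma 7 and the Pareto axiom, $W(z)\ge W(\frac12\mathbf 1)$ therefore forces $\bar z\ge1/2$. So the special arm is best, an arm of type $(g,\ell)$ has gap at least $\delta_\ell/3\ge\Delta$, and a zero arm has gap at least $1/2$. The complexity is at most
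$$\sum_{\ell=0}^R\frac{18n_\ell}{\delta_\ell^2}+4n\le\frac H2+4n\le H.$$

**Changing the Special Arm.** Let $P$ be the law of the experiment on this input. Let $P_{g,\ell}$ be its law when the special arm is given type $(g,\ell)$ instead. We regard the rewards that group $g$ receives from the special arm as read successively from one list. The two laws differ only in this list.

**Lemma 11.** *Suppose an event $\mathcal E$ depends on this list only through its first $\lfloor m_\ell\rfloor$ entries. Then $P(\mathcal E)\le\sqrt{2P_{g,\ell}(\mathcal E)}$.*

*Proof.* By (9), the likelihood ratio of these entries has second moment at most $(1+16\delta_\ell^2/3)^{m_\ell}\le e^{2/3}<2$ under $P_{g,\ell}$. Apply the Cauchy–Schwarz inequality. $\square$

*Proof of Theorem 3.* Let $N_{g,r}$ be the number of pulls of the special arm by group $g$ in the first $r$ rounds, and let $g'$ denote the other group. For $r\in[R]$, define
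$$\mathcal E_{g,r}=\{N_{g',r-1}\le m_{r-1}\ \text{ and }\ N_{g,r}>m_r\}.$$
During round $r$, group $g$ sees none of the new rewards of group $g'$. Hence this event depends only on the first $\lfloor m_{r-1}\rfloor$ entries in the list of group $g'$, however adaptively group $g$ behaves.

Under $P_{g',r-1}$, the special arm is a uniformly random one of $n_{r-1}+1$ identical arms. There are at most $KT$ pulls, so Markov's inequality gives
$$P_{g',r-1}(\mathcal E_{g,r})\le\frac{KT}{(n_{r-1}+1)m_r}\le\frac{288(R+1)KT}{H\rho}.$$

If no event $\mathcal E_{g,r}$ occurs, then induction on $r$ gives $N_{g,r}\le m_r$ for both groups and all $r$. Let $\mathcal F$ be the event that $N_{1,R}\le m_R$ and the special arm is returned. By symmetry, $P_{1,R}(\mathcal F)\le1/(n_R+1)\le1/8$. Applying Lemma 11 to $\mathcal F$ and to the $2R$ events $\mathcal E_{g,r}$, we obtain
$$0.99\le\frac12+48R\sqrt{\frac{(R+1)KT}{H\rho}}.$$
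Thus $T\ge H\rho/(10^4KR^2(R+1))$. $\square$

### 4.3 The Additive Term

We construct two populations of agents with different lower tails. They cannot be distinguished unless some agent makes many pulls.

**Lemma 12.** *For every even $d\ge4$ there are symmetric random variables $Z^+,Z^-\in[-1,1]$ whose moments of order less than $d$ agree, and for which $\big|\mathbf E|Z^+|-\mathbf E|Z^-|\big|\ge d^{-3/2}$.*

*Proof.* Let $\sigma_1,\dots,\sigma_d$ be independent uniform signs, with sum $S$ and product $\Pi$. Let $Z^\pm$ have the law of $S/d$ given $\Pi=\pm1$. These laws are symmetric because $d$ is even. Their moments of order less than $d$ agree because $\Pi$ is orthogonal to all polynomials of lower degree.

The difference of the absolute means is $\frac2d\mathbf E[\Pi|S|]$. Put $s=\sigma_3+\dots+\sigma_d$, which is even. Averaging $\sigma_1\sigma_2|S|$ over $\sigma_1,\sigma_2$ gives $\frac14(|s+2|-2|s|+|s-2|)=\mathbf 1\{s=0\}$. When $s=0$, the product $\sigma_3\cdots\sigma_d$ has a fixed sign. Hence $|\mathbf E[\Pi|S|]|=\Pr[s=0]\ge1/\sqrt{2d}$. $\square$

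*Proof of Theorem 4.* Let $d$ be the least even integer with $d\ge\log_2K+5$, and let $\theta=3\Delta d^{3/2}$. For large $K$ we have $\theta\le1/4$. In the first input distribution, the means of arm 1 are independent copies of $1/2+\theta Z^+$, and those of arm 2 are independent copies of $1/2+\theta Z^-$. In the second distribution these two arms are swapped. All other arms have profile $0$.

We first check the gaps. Let $Z$ be a vector of $K$ independent copies of $Z^\pm$. We have $\Lambda_Z(a)=\sum_k\min(Z_k,0)$ whenever $a$ lies between the numbers of negative and nonpositive entries. By symmetry and Hoeffding's inequality, with probability $0.995$ such an $a$ lies within $O(\sqrt K)$ of $K/2$, and the sum lies within $O(\sqrt K)$ of $-\frac K2\mathbf E|Z^\pm|$. The arm then has welfare
$$\tfrac12-\theta\,\mathbf E|Z^\pm|\pm O(\theta/\sqrt K).$$

So, with probability $0.99$, the arm whose variable has the smaller absolute mean wins by at least $\theta d^{-3/2}/2=3\Delta/2$. Since $W$ is $\sqrt2$-Lipschitz for $\|\cdot\|$, the other arm has gap at least $\Delta$. The zero arms have gap at least $1/4$, because $W(z)\le\bar z$. The algorithm must therefore return arm 1 with probability at least $0.98$ under one distribution, and arm 2 with probability at least $0.98$ under the other.

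Now suppose $T\le d/(44\theta^2)$, and give the algorithm $T$ rewards of every arm from every agent. Encode the rewards of one agent on arm 1 or 2 as signs $\xi_1,\dots,\xi_T$. Their density with respect to uniform signs is
$$\mathbf E\prod_{t=1}^T(1+2\theta Z^\pm\xi_t)=\sum_{Q\subseteq[T]}\mathbf E\big[(2\theta Z^\pm)^{|Q|}\big]\prod_{t\in Q}\xi_t.$$
By Parseval's identity and Lemma 12, the squared $L_2$ distance between the two densities is at most
$$4\sum_{j\ge d}\binom Tj(2\theta)^{2j}\le4\sum_{j\ge d}\Big(\frac{4e\theta^2T}j\Big)^j\le\frac{16}3\,4^{-d}.$$
Their total variation distance is thus at most $2^{1-d}$. Summing over the $2K$ pairs of an agent and an arm, the two data sets are within distance $4K2^{-d}\le1/8$. This is a contradiction. Hence $T>d/(44\theta^2)=\Omega(\Delta^{-2}/\log^2K)$. $\square$

### 4.4 Symmetry or Concavity Alone

Finally, we prove Theorem 5 by hiding a word in each profile.

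**The Objectives.** Let $m=K/2$. For large $m$ there are a linear code $\mathcal C\subseteq\mathbb F_2^m$ and a word $w$ with two properties:

- Any set of at most $m/10$ coordinates of a uniformly random codeword is uniformly distributed.
- The word $w$ has Hamming distance at least $m/10$ from $\mathcal C$.

Indeed, a Hamming ball of radius $m/10$ has at most $2^{0.47m}$ words. By a union bound, some binary matrix with $\lfloor m/2\rfloor$ rows has no nonzero kernel vector of weight at most $m/10$. Its row space has the first property. The balls around its codewords cover at most $2^{0.97m}$ words, so $w$ exists.

For $u\in\{0,1\}^m$, let $e(u)=(u,\mathbf 1-u)\in\{0,1\}^K$. Put $\theta=1/(2K)$ and
$$x^u_k=\tfrac14+\theta\big(k-1+e(u)_k\big).$$
These profiles are nondecreasing, lie in $[1/4,3/4]^K$, and all have the same sum. Let $\mathcal P$ be the convex hull of $\{x^c:c\in\mathcal C\}$, and define
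$$W_1(x)=\max_{y\in\mathcal P}\min_k(x_k-y_k),\qquad W_2(x)=W_1(x^\uparrow).$$
Both satisfy the Pareto axiom, $W_1$ is concave, and $W_2$ is anonymous. Both vanish at $x^c$ for $c\in\mathcal C$.

**The Hard Input Distribution.** A uniformly random special arm has profile $x^c$, with $c$ uniform in $\mathcal C$. Every other arm independently has profile $x^u$, with $u$ uniform in $w+\mathcal C$.

Fix such a word $u$. If $W_1(z)\ge0$, then $z\ge y$ for some $y\in\mathcal P$. The sum of $z_k-x_k^u$ over the $m$ coordinates with $e(u)_k=0$ is then at least $\theta m/10$. By the Cauchy–Schwarz inequality, $\|z-x^u\|\ge\theta/15$. The same holds if $W_2(z)\ge0$, because $\|z^\uparrow-x^u\|\le\|z-x^u\|$. For both objectives, the special arm is therefore best, all gaps lie in $[\theta/15,\theta]$, and $H=\Theta(n/\theta^2)$.

*Proof of Theorem 5.* Put $\eta=1/200$ and $q=\lfloor\eta^2/\theta^2\rfloor$, and suppose $T\le\eta qn$. We simulate the algorithm while reading few bits of the hidden words.

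The rewards of one agent on one arm depend on a single bit. By (9) and Pinsker's inequality, the two possible laws of the first $q$ rewards are within total variation distance $2\eta$. They can therefore be written as $(1-2\eta)Q+2\eta Q_0$ and $(1-2\eta)Q+2\eta Q_1$. So we can generate these rewards while reading the bit only with probability $2\eta$, independently of its value.

If the agent pulls the arm more than $q$ times, we read the bit and generate the later rewards directly. The expected total number of reads is at most $2\eta nK+KT/q\le3\eta nK$.

Call an arm *heavy* if more than $m/10=K/20$ of its bits are read. Consider the null experiment in which the special arm also receives a uniform word from $w+\mathcal C$. In this experiment the execution is independent of the index of the special arm, and the expected number of heavy arms is at most $60\eta n$. The special arm is thus heavy or returned with probability at most $60\eta+1/n\le0.8$.

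Until the special arm becomes heavy, the bits read from it are independent and uniform in both the real and the null experiment. Hence the real success probability is also at most $0.8$. It follows that success probability $0.99$ requires $T>\eta qn=\Omega(H)$. $\square$
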